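# Decentralized Fictitious Play over Lossy Links: Convergence Beyond Weakly Acyclic Games and Worst-Case Convergence Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study decentralized fictitious play with voluntary communication (DFP-V) when links fail independently, with probabilities bounded away from 0 and 1. Given convergent payoff estimates and one small communication threshold, we show that DFP-V almost surely reaches a strict Nash equilibrium (NE) and stops communicating in every lag-acyclic game. Among games without best-response ties, this class strictly contains the weakly acyclic games, and it is exactly the class in which DFP-V converges for all initial states and fading constants. For two actions, no ties and known payoffs, the worst-case expected convergence time with $N$ agents is $\exp(\Theta(N^3T))$. Here $T$ is the number of repetitions needed to learn an action to the precision $\delta\le 1/(4N)$ required by the game. With nine or more actions and short memory, the worst case over weakly acyclic games without ties is doubly exponential in $N$.**

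## I. Introduction

Agents that coordinate over a wireless network often act on outdated information. Convergence analyses usually treat a lost packet as an obstacle to be outlasted. Yet losses also let an agent respond to a combination of actions that were never played together, and such a response can lead out of a best-response cycle. This paper determines what this effect achieves and how long it can take.

Aydın and Eksin [1] introduced DFP-V, a form of fictitious play with inertia in which agents withhold uninformative messages. Their main theorem states almost sure convergence in weakly acyclic games whose pure NE are strict, provided that two thresholds are small and beliefs about the environment have a common limit. Their later work [2] treats compressed messages and lossy acknowledgements, which we do not consider. Like the earlier analysis in [3], it remains within weakly acyclic games. These proofs follow a best-response path. The resulting time bounds are exponential in the length of the path (see also [4]), and hence doubly exponential in the number of agents. Larger classes of games have been reached by other learning rules, which experiment with suboptimal actions [5] or respond to several remembered periods [6].

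We leave DFP-V unchanged and assume independent links with failure probabilities bounded away from 0 and 1. Theorem 1 extends convergence to lag-acyclic games, for any number of actions. It needs neither a small novelty threshold nor a common limiting belief. Without ties, no larger class works for all fading constants. For two actions and no ties, Theorem 2 gives an explicit criterion and, for known payoffs, reduces the time bound to $\exp(O(N^3T))$. Theorem 3 gives a matching lower bound for precisions $\delta\le1/(4N)$, already in weakly acyclic games. Theorem 4 rules out a singly exponential bound for nine or more actions and short memory.

The closest combinatorial results concern Boolean networks. Naldi, Richard and Tonello [7] showed that intermediate variables on edges make attractors correspond to minimal trap spaces. Lemma 5 is a variant of their reachability result, and its idea of flipping coordinates and then restoring some of them also appears in [8]. The sets involved are the curb sets of [9]. Our lower bounds borrow the handshake principle of speed-independent circuits [10].

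## II. Learning over Lossy Links with Incomplete Information

Each agent in $\mathcal N=\{1,\dots,N\}$, $N\ge2$, has the action set $\mathcal A=\{\mathbf e_1,\dots,\mathbf e_K\}$. Agent $i$'s belief about the environment at time $t$ induces an expected utility $u_i^t:\mathcal A^N\to\mathbb R$. The limits $u_i$ of these functions (Assumption 1) define a game $\Gamma$. Payoffs are *known* if $u_i^t=u_i$ for all $i$ and $t$. Utilities extend multilinearly to mixed actions, and $g[x]$ is the weight that a distribution $g$ gives to action $x$.

Let $BR_i(x_{-i})$ be the set of best responses in $\Gamma$ to the pure profile $x_{-i}$. The game has *no ties* if all these sets are singletons.

**Definition 1 (Nash Equilibrium)** *A profile $y\in\mathcal A^N$ is a pure NE if $y_i\in BR_i(y_{-i})$ for all $i$. It is strict if $BR_i(y_{-i})=\{y_i\}$ for all $i$.*

*Communication network.* The link $(i,j)$ from $i$ to $j$ is *up* at time $t$ if $c_{ij}(t)=1$ and *down* if $c_{ij}(t)=0$. Agent $i$ *revises* if $r_i(t)=1$ and is *inert* if $r_i(t)=0$. We call these $N^2$ variables the *coins* of step $t$.

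### A. DFP-V Algorithm

Agent $i$ keeps its empirical frequency $f_i(t)$ and an estimate $f^i_j(t)$ of the frequency of each other agent $j$. The parameters are a fading constant $\rho\in(0,1)$ and thresholds $\eta_1,\eta_2>0$. Norms are Euclidean.

**Algorithm 1** DFP-V [1], step $t$ of agent $i$

1. If $r_i(t)=1$, choose $a_i(t)$ maximizing $u_i^{t-1}(\cdot,f^i_{-i}(t-1))$. Otherwise keep $a_i(t)=a_i(t-1)$.
2. Set $f_i(t)=(1-\rho)f_i(t-1)+\rho a_i(t)$.
3. Attempt to send $f_i(t)$ to each $j\ne i$, unless
$$\|f_i(t)-a_i(t)\|<\eta_1\quad\text{and}\quad\|f_i(t)-f_i^j(t-1)\|<\eta_2.\tag{1}$$
4. If an attempt is made and $c_{ij}(t)=1$, then $f_i^j(t)=f_i(t)$ and $j$ acknowledges reliably. Otherwise $f_i^j(t)=f_i^j(t-1)$.

Rule (1) is condition (8) of [1]. The pseudocode in [1] instead sends only when both metrics are large. We follow the stated condition, since under the other reading an agent that keeps its action makes finitely many attempts, all of which may fail.

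## III. Convergence Analysis

A *configuration* $(x,b)$ consists of a profile $x$ and, for all $i\neq j$, a *record* $b^i_j\in\mathcal A$ that $i$ holds about $j$. We write $[x]$ for the configuration in which every $b^i_j=x_j$. A *move* $(I,E)$ is given by a set $I$ of agents and a set $E$ of links. First, each $i\in I$ replaces $x_i$ by an element of $BR_i(b^i)$. Then each link $(j,i)\in E$ is *refreshed*: $b^i_j$ is replaced by the current $x_j$.

**Definition 2 (Lag-Acyclic Games)** *The game $\Gamma$ is lag-acyclic with depth at most $L$ if, from every $[x]$, one can choose at most $L$ moves adaptively so as to reach $[y]$ for some strict NE $y$, however ties are resolved.*

A game is *weakly acyclic* if a best-response path leads from every profile to a pure NE. Without ties, such a game is lag-acyclic with depth at most $K^N$: follow the path by moves $(\{i\},\text{all links})$. Section IV-A shows that the converse fails, and that the clause on ties is needed.

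A distribution $g$ *points to* $x$ if $g[x]\ge1-\delta$. We call $\delta\in(0,1/4]$ a *precision* of $\Gamma$ if, whenever each $g_j$ points to $x_j$, every maximizer of $u_i(\cdot,g_{-i})$ lies in $BR_i(x_{-i})$. Every game has one. Scale the payoffs into $[0,1]$, and let every suboptimal response to a pure profile lose at least $\gamma\in(0,1]$. Then $\delta=\gamma/(2N)$ works, because each expected payoff changes by at most $(N-1)\delta<\gamma/2$.

**Assumption 1** *Almost surely, $u_i^t(a)\to u_i(a)$ for all $i$ and $a\in\mathcal A^N$, where the limits are deterministic.*

Agents need not agree about the environment. By compactness, the losses of the actions excluded in the definition of precision are bounded away from zero. Hence there is an almost surely finite time $\bar t$ such that, for $t\ge\bar t$, the maximizers of $u_i^t(\cdot,g_{-i})$ also lie in $BR_i(x_{-i})$. For known payoffs, $\bar t=0$.

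**Assumption 2** *The process is adapted to a filtration $\{\mathcal F_t\}$, and tie-breaking at step $t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the coins of step $t$ are independent. Each agent is inert with probability $\epsilon\in(0,1)$, and each link is up with a probability in $[\nu,1-\nu]$, where $\nu>0$.*

In [1], success probabilities are only required to be below 1. Remark 1 shows that the uniform upper bound is not needed in weakly acyclic games without ties.

**Assumption 3** *The number $\delta$ is a precision of $\Gamma$, and $\eta_2\le\delta/2$.*

Assumptions 1–3 are in force throughout. Define
$$T=\left\lceil\frac{\log(\delta/2)}{\log(1-\rho)}\right\rceil,\qquad q=\min\{\epsilon,1-\epsilon,\nu\}^{N^2}.$$
Let $\tau$ be the first time from which $a(t)$ stays at one pure NE forever. The state at time $t$ *matches* $(x,b)$ if $a(t)=x$, each $f_i(t)$ points to $x_i$, and each $f^i_j(t)$ points to $b^i_j$.

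### A. Any Number of Actions

As in [1], we prove an absorption property and a positive probability of absorption. The additional ingredient is Lemma 2, which uses link failures to carry out any move.

**Lemma 1** ***(repetition and communication)*** *If agent $i$ plays $x$ at steps $t-T+1,\dots,t$, then $f_i(t)[x]\ge1-\delta/2$. If also $c_{ij}(t)=1$, then $f_i^j$ points to $x$ from time $t$ for as long as $i$ keeps playing $x$.*

**Proof:** The first claim follows from $(1-\rho)^T\le\delta/2$. If the link is up, then either $f_i(t)$ is delivered or the estimate is within $\eta_2\le\delta/2$ of it. Later messages also point to $x$. ■

**Lemma 2** ***(realization of moves)*** *Given a move $(I,E)$, prescribe the coins of steps $t+1,\dots,t+T$ as follows. The agents in $I$ revise at the first step, the links in $E$ are up at the last step, and all other coins are 0. If $t\ge\bar t$ and the state at time $t$ matches a configuration, then the state at time $t+T$ matches an outcome of the move. For the move $(\emptyset,\text{all links})$, it matches $[a(t)]$ regardless of the state at time $t$.*

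**Proof:** Since $t\ge\bar t$, each $i\in I$ chooses an element of $BR_i(b^i)$. The resulting profile is played $T$ times. Lemma 1 applies to the frequencies and to the links in $E$, and the other estimates do not change. The last claim uses only Lemma 1. ■

**Lemma 3** ***(absorption)*** *If the state matches $[y]$ at a time $t\ge\bar t$ and $y$ is a strict NE, then it matches $[y]$ at all later times.*

**Proof:** Both revising and inert agents play $y$ at step $t+1$. All frequencies, and hence all messages, still point to $y$. The claim follows by induction. ■

**Lemma 4** ***(positive probability of absorption)*** *Let $\Gamma$ be lag-acyclic with depth at most $L$, and put $M=(L+1)T$. For each $s$ there is an event $G_s\in\mathcal F_{s+M}$ with $\mathbb P(G_s\mid\mathcal F_s)\ge q^M$ such that, on $G_s\cap\{\bar t\le s\}$, the state at time $s+M$ matches $[y]$ for a strict NE $y$.*

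**Proof:** Starting at time $s$, prescribe the coins of the move $(\emptyset,\text{all links})$. Then prescribe those of the moves given by Definition 2, reading each outcome from the state. If the target has been reached, or the state fails to match an outcome, prescribe 1 for all remaining coins.

Let $G_s$ be the event that the coins follow this prescription for $M$ steps. Each step's prescription is determined by the past, so it is followed with conditional probability at least $q$. Lemmas 2 and 3 give the conclusion. ■

**Theorem 1** *Suppose Assumptions 1–3 hold.*

*(i) Let $\Gamma$ be lag-acyclic with depth at most $L$, and put $M=(L+1)T$. From every initial state, almost surely, DFP-V settles at a strict NE and makes finitely many communication attempts. For all integers $s,k\ge0$,*
$$\mathbb P(\tau>s+kM)\le\mathbb P(\bar t>s)+(1-q^M)^k.\tag{2}$$
*For known payoffs, $\mathbb E\tau\le Mq^{-M}$.*

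*(ii) Suppose $\Gamma$ has no ties and is not lag-acyclic. If payoffs are known and $\rho\ge1-\delta$, then from some initial state $\tau=\infty$ almost surely.*

**Proof:** (i) The events $G_s,G_{s+M},\dots,G_{s+(k-1)M}$ all fail with probability at most $(1-q^M)^k$. This gives (2) and the bound on $\mathbb E\tau$. Letting $k\to\infty$ and then $s\to\infty$ gives absorption at a strict NE $y$.

Eventually $\|f_i(t)-y_i\|<\min\{\eta_1,\eta_2/2\}$ holds forever. A delivery on $(i,j)$ after that time makes (1) hold forever, so there are finitely many deliveries. Each attempt succeeds with conditional probability at least $\nu$. By the conditional Borel–Cantelli lemma, there are finitely many attempts.

(ii) Choose $x$ such that no sequence of moves leads from $[x]$ to $[y]$ for a pure NE $y$. Initialize all actions, frequencies and estimates at $x$. Since $\rho\ge1-\delta$, each $f_i(t)$ points to $a_i(t)$. The state therefore always matches a configuration, and each step is a move: $I$ is the set of revising agents and $E$ is the set of deliveries.

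Almost surely every link is up infinitely often. If play settled at a pure NE $y$, Lemma 1 would make the state match $[y]$, a contradiction. ■

**Remark 1** A move $(I,\text{all links})$ is also realized when all links stay up for all $T$ steps. For weakly acyclic games without ties, Theorem 1(i) thus needs only the lower bound $\nu$ on success probabilities.

### B. Two Actions

Let $K=2$, label the actions 0 and 1, and suppose there are no ties. A *face* is a set $F(x,U)=\{w: w_j=x_j\text{ for all }j\notin U\}$. It is *closed* if $BR_i(w_{-i})=\{x_i\}$ for all $i\notin U$ and $w\in F(x,U)$. Best-response paths cannot leave a closed face. In a weakly acyclic game, every closed face therefore contains a pure NE.

**Lemma 5** ***(short sequences of moves)*** *If every closed face contains a pure NE, then $\Gamma$ is lag-acyclic with depth at most $2N$, using only moves with $I=\mathcal N$.*

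**Proof:** Fix a profile $x$ that is not a NE, and put $U_0=\emptyset$. Let $V_l$ consist of the agents $i\notin U_{l-1}$ whose best response to some $w^i\in F(x,U_{l-1})$ is $1-x_i$. Put $U_l=U_{l-1}\cup V_l$. Let $V_m$, $m\le N$, be the last nonempty layer. Then $F(x,U_m)$ is closed, so it contains a pure NE $y$. Put $D=\{j:y_j\ne x_j\}\subseteq U_m$.

We use $2m$ moves with $I=\mathcal N$. In move 1, exactly the agents in $V_1$ flip. Afterwards, an agent can change its action only when its records have changed.

For $1\le l<m$, move $l$ refreshes the links $(j,i)$ with $i\in V_{l+1}$ and $w^i_j\ne x_j$. These senders lie in $U_l$ and have already flipped. Thus $b^i=w^i_{-i}$, and $i$ flips in move $l+1$. After the revisions of move $m$, all of $U_m$ has flipped.

For $1\le l\le m$, move $m+l-1$ refreshes the links $(j,i)$ with $i\in V_l\setminus D$ and $j\in D\cup U_{l-1}$. The senders in $D$ are still flipped. By induction, those in $U_{l-1}\setminus D$ have flipped back. All other records of $i$ have never been refreshed and equal $x_j=y_j$. Thus $b^i=y_{-i}$, and $i$ returns to $y_i$ in move $m+l$.

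After the revisions of move $2m$ the profile is $y$. This move refreshes all links and reaches $[y]$. ■

**Theorem 2** *Let $K=2$, let $\Gamma$ have no ties, and let $\rho\in(0,1)$ be arbitrary. If every closed face contains a pure NE, then Theorem 1(i) holds with $L=2N$. In particular, for known payoffs,*
$$\mathbb E\tau\le\exp(CN^3T),$$
*where $C$ depends only on $\epsilon$ and $\nu$. Otherwise, for known payoffs, there is an initial state from which no pure NE is ever played.*

**Proof:** The first part follows from Lemma 5, since $M=(2N+1)T$ and $\log(1/q)=O(N^2)$.

For the second, let $F(x,U)$ be a closed face with no pure NE, and initialize everything at $x$. For $i\notin U$, the action $x_i$ is strictly best against every profile in the face, and so against every mixture of them. By induction, all actions and estimates remain supported on the face. ■

Link failures can also replace inertia.

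**Corollary 1** ***(no inertia)*** *Let $\epsilon=0$, let payoffs be known, and let agents select among maximizers by a fixed order. Suppose $\Gamma$ has no ties. Then Theorem 1(i) holds with $q=\nu^{N^2}$ in two cases: with $L=K^N$ if $\Gamma$ is weakly acyclic, and with $L=2N$ if $K=2$ and every closed face contains a pure NE.*

**Proof:** An agent whose estimates do not change keeps choosing the same action. The link prescription of Lemma 2 therefore realizes every move with $I=\mathcal N$. When $E$ contains all links, it leads from any state to one matching some $[x]$. So the proof of Theorem 1(i) applies whenever moves with $I=\mathcal N$ suffice.

Lemma 5 provides such moves in the second case. In the first case, follow a shortest best-response path to a pure NE $y$, refreshing in each move only the links out of the path's next mover. The records then trace the path, and one further move reaches $[y]$. ■

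## IV. Examples and Worst-Case Games

Payoffs are known throughout this section.

### A. Small Examples

*A game beyond weak acyclicity.* Take two-action agents $1,2,3,z$. The best response of $z$ is 1 exactly when $(a_1,a_2,a_3)=(0,1,0)$. The best responses of the others are $(0,1,0)$ if $a_z=1$, and $(1-a_3,a_1,a_2)$ if $a_z=0$.

With $a_z=0$, the profiles $000,100,110,111,011,001$ form a cycle in which exactly one agent is ever dissatisfied. The game is therefore neither weakly acyclic nor generalized weakly acyclic in the sense of [5].

A closed face containing a profile with $a_z=1$ contains the NE $(0,1,0,1)$. In a closed face with $a_z\equiv0$, fixing one of agents $1,2,3$ would fix all three, which is impossible. The face would then contain $(0,1,0,0)$, where $z$ deviates, so no such face exists. By Theorem 2, DFP-V converges.

*The role of ties.* Take two agents with actions $X,Y,S$. Agent 1 earns 1 at $(X,X),(Y,Y),(S,X),(S,S)$ and $-1$ at $(S,Y)$. Agent 2 earns 1 at $(X,Y),(Y,X),(S,S)$. All other payoffs are 0. The only pure NE, $(S,S)$, is strict. The game is weakly acyclic, through $(Y,X)\to(S,X)\to(S,S)$.

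Start with actions in $\{X,Y\}$ and with all frequencies and estimates uniform on $\{X,Y\}$. The weight $g$ that agent 1's estimate gives to $X$ stays below 1. Its action $S$ earns $2g-1<g$, so neither agent ever plays $S$. Thus weak acyclicity and strictness of the equilibria do not suffice when there are ties, and the theorem of [1] needs a proviso such as the one in Definition 2.

### B. A Matching Lower Bound for Two Actions

Let $N\ge257$, $\delta\le1/(4N)$ and $n=128\lfloor(N-1)/256\rfloor$. The game has ring agents $1,\dots,n$, observers $o_1,\dots,o_n$, and a trigger $z$. Put $\phi_k=k\bmod2$ and define the best responses
$$\beta_1=a_z\vee\neg a_n,\qquad\beta_j=a_{j-1}\ \ (2\le j\le n),\qquad\beta_z=a_{o_n},$$
$$\beta_{o_k}=a_z\vee\big[a_1=\dots=a_n=\phi_k\text{ and }a_{o_l}=1\text{ for all }l<k\big].$$
Any remaining agent has $\beta_i\equiv1$.

Agent $i$ earns $1-\theta_i$ if $a_i=\beta_i=1$, earns $\theta_i$ if $a_i=\beta_i=0$, and earns 0 otherwise. It thus compares the estimated probability of $\beta_i=1$ with $\theta_i$. Outside the ring, $\theta_i=1/2$. In the ring, take

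- $\theta_1\in(1/3,2/3)$;
- $\theta_j\in(\delta,2\delta)$ for even $j$;
- $\theta_j\in(1-2\delta,1-\delta)$ for odd $j\ge3$.

Then $\delta$ is a precision, because agents $2,\dots,n$ each depend on one other agent and $(N-1)\delta<1/4$. Initialize all actions, frequencies and estimates at 0, and put $\theta_{n+1}=1-\theta_1$. Choose $\theta_2,\dots,\theta_{n+1}$ outside the countable set of values that a frequency can take.

The only pure NE is the all-ones profile, since the ring has no rest point when $a_z=0$. The game is weakly acyclic. If $a_z=1$, all other agents can move to 1. If $a_z=0$, best responses can make the ring unanimous and then flip it repeatedly. Between flips, move $o_1,o_2,\dots,o_n$ to 1 in turn, and then move $z$.

Let $\sigma\le\tau$ be the first time $o_n$ plays 1. Up to time $\sigma$, the trigger plays 0 and all estimates of it are exactly 0. The next two lemmas concern this period.

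**Lemma 6** ***(speed of the ring)*** *The ring agents switch in passes, each in the order $1,\dots,n$. Within a pass, the switches of $j$ and $j+2$ are at least $T/2$ steps apart.*

**Proof:** For $j=1,\dots,n$ in cyclic order, list the three bits
$$a_j,\qquad\mathbf 1\{f_j[1]>\theta_{j+1}\},\qquad\mathbf 1\{f_j^{j+1}[1]>\theta_{j+1}\},$$
where agent $n+1$ means agent 1. A bit can change only to the value of its predecessor, negated in the case of $a_1$. Initially only $a_1$ can change. After any change, only the next bit can change. This proves the order.

In each pass, every second handover $j\to j+1$ with $j<n$ is *slow*: it requires $f_j$ to give the old action weight below $2\delta$. Suppose this weight is at least $1/2$ just before $j$ switches. If $j+1$ switches $d$ steps after $j$, then $(1-\rho)^d<4\delta$.

The supposition holds in the first pass. In later passes it holds by induction: $j$ kept its old action throughout an earlier slow handover, so the weight exceeds $1-4\delta$. Since $\delta\le1/32$, we get $(1-\rho)^{2d}<16\delta^2\le\delta/2$. Hence $2d\ge T$. ■

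Put
$$R=nT/128,\qquad Q=n^2/128,\qquad B=n(Q+5).$$
Divide the steps $1,2,\dots$ into consecutive blocks of length $R\ge T$. An *outage* is a pair consisting of a block and either a link that is down throughout it or an agent that is inert throughout it.

**Lemma 7** ***(necessity of outages)*** *The window $W=(\sigma-BR,\sigma]$ contains at least $Q$ outages.*

**Proof:** Say that $o_k$ *fires* at time $t$ if it revises and chooses 1. Its estimates at time $t-1$ then give weight at least $1/2$ to $\phi_k$ for every ring agent, and to 1 for every $o_l$ with $l<k$. Call the firing *regular* if at most $n/4$ ring agents play $1-\phi_k$ at time $t$. We establish three facts.

*(a) Regular firings of observers of opposite parity are at least $8R$ steps apart.* Between them, agents $n/4+1,\dots,3n/4$ switch within one pass. By Lemma 6 this takes at least $nT/16=8R$ steps.

*(b) An irregular firing of $o_k$ at time $t$ requires $n/8$ outages of links into $o_k$ within $[t-3R,t)$.* The ring agents playing $1-\phi_k$ are consecutive and number more than $n/4$. Each has played $\phi_k$ before, since $o_k$'s estimates give it positive weight. So they all switched, and did so in the same pass. By Lemma 6, the first $n/8$ of them switched by time $t-4R$. By Lemma 1, their links to $o_k$ are down throughout $[t-3R,t)$, which contains a block.

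*(c) If $o_k$ fires at time $t\ge hR$, and some $o_l$ with $l<k$ does not fire in $(t-hR,t)$, then this interval contains at least $h-5$ outages of $o_l$ or of the link $(o_l,o_k)$.* Let $s$ be the first revision of $o_l$ in the interval, with $s=t$ if there is none. The agent is inert on $(t-hR,s)$ and plays 0 on $[s,t)$. By Lemma 1, the link is down on $[s+T-1,t)$. The inert stretch and the down stretch have total length at least $hR-T\ge(h-1)R$. A stretch of length $\ell$ contains at least $\ell/R-2$ blocks, which proves (c).

Now suppose $W$ contains fewer than $Q$ outages. Put $t_n=\sigma$, and let $t_k$ be the last firing of $o_k$ before $t_{k+1}$. It exists because everything starts at 0. Downward induction, using (c) with $h=Q+5$, gives $t_{k+1}-t_k<(Q+5)R$. Hence $[t_1-9R,\sigma]\subseteq W$.

Call an observer *good* if all its firings in $[t_1-6R,\sigma]$ are regular. By (b), fewer than $8Q/n=n/16$ observers are not good. So for at least $3n/16$ even indices $k>n/2$, both $o_k$ and $o_{k-1}$ are good. For these $k$, fact (a) gives
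$$J_k:=(t_k-6R,t_k)\subseteq(t_{k-1},t_k),$$
and these intervals are disjoint.

There are also at least $3n/16$ odd indices $l\le n/2$ with $o_l$ good. By (a), none of these observers fires in any such $J_k$. By (c), each $J_k$ contains, for each such $l$, an outage of $o_l$ or of a link out of $o_l$. This gives at least $(3n/16)^2>Q$ distinct outages in $W$, a contradiction. ■

**Theorem 3** *There are $c>0$ and $N_0$, depending only on $\epsilon$ and $\nu$, with the following property. For all $N\ge N_0$, $\delta\le1/(4N)$ and $\rho\in(0,1)$, some weakly acyclic two-action game with no ties and precision $\delta$ has an initial state from which*
$$\mathbb P(\tau\le t)\le t\,e^{-cN^3T}\quad\text{for all }t\ge0.$$
*In this range, the worst-case value of $\log\mathbb E\tau$ is $\Theta(N^3T)$, over either the weakly acyclic or the lag-acyclic two-action games with no ties and precision $\delta$.*

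**Proof:** Let $\lambda=\max\{\epsilon,1-\nu\}<1$. By Assumption 2, any $Q$ specified outages all occur with probability at most $\lambda^{RQ}$. A window contains at most $N^2B$ possible outages. Lemma 7 and a union bound over the value of $\sigma$ give
$$\mathbb P(\tau\le t)\le t\,(N^2B\lambda^R)^Q.$$
For large $N$ we have $N^2B\le\lambda^{-R/2}$, since $R\ge n/128$. Also $RQ=n^3T/128^2$ and $n\ge N/4$. This proves the inequality, and hence $\mathbb E\tau\ge e^{cN^3T}/4$. Theorem 2 supplies the upper bound. ■

### C. Nine or More Actions

For weakly acyclic games without ties, Theorem 1 gives $\mathbb E\tau\le\exp(O(N^2K^NT))$. With nine actions, a double exponential is unavoidable.

**Theorem 4** *Let $K\ge9$, $N\ge8$, $\delta=1/8$, $\rho\ge15/16$ and $\lambda=\max\{\epsilon,1-\nu\}$. Some weakly acyclic game with no ties and precision $\delta$ has an initial state from which*
$$\mathbb P(\tau\le t)\le9t\,\lambda^{\lfloor2^{N-6}/3\rfloor}.$$
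*For fixed $K$, the worst-case value of $\log\log\mathbb E\tau$ over such games is therefore $\Theta(N)$.*

**Proof:** Put $n=N-6$. The agents are counters $0,\dots,n+1$, observers $o_h$ for $h\in\mathbb Z_3$, and a trigger $z$. Identify nine actions with $\mathbb Z_3^2$, and write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. Any further action is read by other agents as $\mathbf 0$. Counter $i$'s action is denoted $(v_i,w_i)$.

Each agent earns 1 for its prescribed action and 0 otherwise. The trigger is prescribed $\mathbf 1$ if all observers play $\mathbf 1$, and $\mathbf 0$ otherwise. If the trigger plays $\mathbf 1$, all others are prescribed $\mathbf 1$. If it does not, the prescriptions are:

- for $o_h$, the action $\mathbf 1$ if $v_0=h$, and $\mathbf 0$ otherwise;
- for counter 0, the action $(w_1+1,0)$, and for counter $n+1$, the action $(0,v_n)$;
- for counter $i\in\{1,\dots,n\}$, the action $(w_{i+1},v_{i-1})$ if $v_{i-1}+w_{i+1}=0$, and $(w_{i+1}+1,v_{i-1}-1)$ otherwise.

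Each prescription depends on at most three agents, so $1/8$ is a precision. At a pure NE with $a_z\ne\mathbf 1$, downward induction would give $w_i=v_{i-1}$ for all $i\geq 1$, contradicting $v_0=w_1+1$. So the only pure NE has everyone playing $\mathbf 1$.

We next check weak acyclicity. If $a_z=\mathbf 1$, the others can move to the NE. Otherwise hold $z$ fixed. We claim that best responses of counters $i,\dots,n+1$ can achieve $w_i=v_{i-1}$. This is clear for $i=n+1$. For smaller $i$, let $i$ respond. If $v_{i-1}+w_{i+1}\ne0$, use the claim for $i+1$ to increment $w_{i+1}$, and let $i$ respond again. After at most two increments the sum vanishes, which proves the claim. Counter 0 can therefore increment $v_0$ repeatedly. Move each $o_h$ to $\mathbf 1$ when $v_0=h$, and then move $z$.

Initialize everything at $\mathbf 0$, and let $\sigma\le\tau$ be the first time $z$ plays $\mathbf 1$. Here $T=1$, and every step is a move, as in the proof of Theorem 1(ii). Consider the values $v_i,w_i$, together with the record of $v_i$ held by $i+1$ and the record of $w_i$ held by $i-1$. Initially only $v_0$ can change. Until time $\sigma$, each change enables exactly one further change, so their order does not depend on the coins.

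Indeed, the end counters answer each incoming increment with one increment. For a middle counter, an increment of $v_{i-1}$ makes the sum $v_{i-1}+w_{i+1}$ equal to 1 and calls for an increment of $v_i$. The returning increment of $w_{i+1}$ makes the sum 2 and calls for another increment of $v_i$. The next return makes the sum 0 and calls for an increment of $w_i$ only.

Thus $v_n$ changes $2^n$ times between consecutive changes of $v_0$, which are therefore at least $2^n$ steps apart. Since $v_0$ must reach 2 before time $\sigma$, we have $\sigma>2^n$. During $[\sigma-2^n,\sigma]$, the coordinate $v_0$ omits some value $h$.

Put $R'=\lfloor2^n/3\rfloor$, and split the last $3R'$ steps before $\sigma$ into three equal intervals. Suppose that $(0,o_h)$ is up at some step of the first, $o_h$ revises in the second, and $(o_h,z)$ is up in the third. By Lemma 1, the trigger's record of $o_h$ at time $\sigma-1$ is then $\mathbf 0$, which is impossible. So one of these three coins is 0 throughout its interval. A union bound over $\sigma$, $h$ and the coin proves the inequality. ■

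## V. Conclusion

With independent link failures, DFP-V converges in all lag-acyclic games. Among games without ties, this is the exact class for a guarantee that covers all fading constants. For known payoffs and no ties, we determined the order of the worst-case exponent for two actions and precision $\delta\le1/(4N)$. We also showed that the worst case is doubly exponential for nine or more actions and short memory. Two questions remain open here: the worst-case time for $3\le K\le8$, and the exact convergence class for $K\ge3$ at a fixed small fading constant.

## References

[1] S. Aydın and C. Eksin, "Decentralized fictitious play with voluntary communication in random communication networks," in *IEEE Conference on Decision and Control*, 2020.

[2] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079.

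[3] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," *IEEE Transactions on Automatic Control*, vol. 63, no. 12, pp. 4294–4300, 2018.

[4] Z. Gao, Q. Ma, T. Başar, and J. R. Birge, "Finite-sample analysis of decentralized Q-learning for stochastic games," arXiv:2112.07859.

[5] B. Yongacoglu, G. Hickey, G. Arslan, L. Pavel, and S. Yüksel, "Satisficing paths to equilibrium, generalized weakly acyclic games, and learning," arXiv:2403.18086.

[6] S. Hurkens, "Learning by forgetful players," *Games and Economic Behavior*, vol. 11, pp. 304–329, 1995.

[7] A. Naldi, A. Richard, and E. Tonello, "Linear cuts in Boolean networks," *Natural Computing*, vol. 22, 2023.

[8] L. Paulevé, J. Kolčák, T. Chatain, and S. Haar, "Reconciling qualitative, abstract, and scalable modeling of biological networks," *Nature Communications*, vol. 11, 2020.

[9] K. Basu and J. W. Weibull, "Strategy subsets closed under rational behavior," *Economics Letters*, vol. 36, pp. 141–146, 1991.

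[10] R. M. Keller, "Towards a theory of universal speed-independent modules," *IEEE Transactions on Computers*, vol. C-23, no. 1, pp. 21–33, 1974.
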